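# A Sharp Threshold for Learning with Zero or Bounded Constraint Violation at Every Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic constrained Markov decision processes with $m$ safety costs, in which each expected remaining cost must respect its budget at every step of an episode. When budgets are checked only at the start of an episode, a strictly safe policy is known to suffice for $\tilde{\mathcal O}(\sqrt K)$ regret in $K$ episodes with zero or bounded violation. We show that it no longer suffices, already for two costs, and we find the condition that replaces it. The *load* of a policy is the sum of the fractions of the budgets that it uses, starting from the worst state. If a policy of load below one is known, zero violation is achievable. For fixed $m$ and load, the regret then has the minimax leading order of unconstrained learning. If such a policy is only known to exist, the same order is achievable with bounded violation. If the load may exceed one by any fixed amount, every algorithm can be forced into linear regret or nearly $\sqrt K$ violation. This holds with two states, a horizon of $\mathcal O(\log K)$, and a known policy that uses an arbitrarily small fraction of each budget.

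## 1 Introduction

A reinforcement learning (RL) agent that controls a physical system has to be safe while it is still learning. The usual model is the constrained Markov decision process (CMDP) [1], where the expected cost of an episode may not exceed a budget $\tau$. Optimistic algorithms incur $\tilde{\mathcal O}(\sqrt K)$ regret and $\tilde{\mathcal O}(\sqrt K)$ violation [3]. Liu et al. [2] showed that a strictly safe policy, one of cost $c^0<\tau$, allows much more at the same $\sqrt K$ regret rate. The violation is zero if that policy is known, and bounded if it is only known to exist.

These guarantees concern an expectation taken before the episode begins. They allow the agent, with small probability, to follow a course that it knows is far over budget. A natural remedy is to require the expected *remaining* cost to be at most $\tau$ at every step, given all that has happened. This also controls the realized cost. If one-step costs lie in $[0,1]$, Markov's inequality at successive stopping times shows that the cost of an episode exceeds $j(2\tau+1)$ with probability at most $2^{-j}$.

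Most applications have several safety costs. With budgets checked at the start, this causes no difficulty, because mixing with a strictly safe policy repairs all constraints at once. We ask whether this remains true under the stronger requirement.

**When several budgets must be respected at every step, what must a baseline policy satisfy for $\tilde{\mathcal O}(\sqrt K)$ regret to be compatible with zero or bounded violation?**

*Table 1: Leading terms for $S$ states, $A$ actions and horizon $H$. Each regret is measured against the best policy that satisfies the constraints of its row.*

| Result | Budgets checked | Regret | Violation |
|---|---|---|---|
| OptPess-LP [2] | at the start | $\tilde{\mathcal O}\big(\frac{H^3}{\tau-c^0}\sqrt{S^3AK}\big)$ | $0$ |
| OptPess-PrimalDual [2] | at the start | $\tilde{\mathcal O}\big(\frac{H^3}{\tau-c^0}\sqrt{S^3AK}\big)$ | $\mathcal O(1)$ |
| DOPE+ [5] | at the start | $\tilde{\mathcal O}\big(\frac{H^{2.5}}{\tau-c^0}\sqrt{S^2AK}\big)$ | $0$ |
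| **Theorem 3.1**, load $\rho<1$ | at every step | $\tilde{\mathcal O}\big(\frac{m^{3/2}}{1-\rho}\sqrt{H^3SAK}\big)$ | $0$ |
| **Theorem 4.1**, load $\rho<1$ | at every step | $\tilde{\mathcal O}\big(\frac{m^{3/2}}{1-\rho}\sqrt{H^3SAK}\big)$ | $\mathcal O(1)$ |
| **Theorem 5.1**, load $\rho>1$ | at every step | $e^{\Omega(H)}\sqrt K$ | or $\Omega(K^{1/2-\nu})$ |

The answer is determined by the load $\rho$, which sums the fractions of the budgets that the baseline uses. Suppose the agent falls back on the baseline with some probability in order to repair one constraint. This can raise the other costs. Earlier steps anticipate the increase, so they must fall back as well, and so on toward the start of the episode. The cascade dies out if $\rho<1$ and can grow geometrically if $\rho>1$. We prove three results.

1. **Zero violation below load one.** Given a baseline of load $\rho<1$, the algorithm OptPess-Fallback is safe at every step of every episode with high probability. For fixed $\rho$, its entire regret bound is polynomial in $m,S,A,H$. For fixed $\rho$ and $m$, the leading term is minimax optimal up to logarithms.
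2. **Bounded violation below load one.** Without a known baseline, a variant has the same leading regret. Its violation is bounded independently of $K$, with no cancellation between steps or episodes.
3. **Impossibility above load one.** For every $\rho>1$ and $\nu>0$, there is an $m$ for which violation $o(K^{1/2-\nu})$ forces the coefficient of $\sqrt K$ in the regret to be exponential in $H$. With $H=\mathcal O(\log K)$ the regret is linear.

### 1.1 Related work

**Safe exploration in CMDPs:** Liu et al. [2] combined optimistic rewards with pessimistic costs, following work on constrained bandits [8]. We use the same principle. Their regret was improved by Bura et al. [4] and Yu et al. [5]. Liu, Li and Yang [7] obtained near-optimal sample complexity for the final policy. Zuo and Stradi [6] treat several constraints, with bounds governed by the smallest margin among them. All of these works check the budgets at the start of an episode.

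**Constraints on the remaining cost:** Haviv [9] pointed out the time inconsistency of the usual constraint. Constraints on the cost-to-go have since been used in deep RL [10] and in partially observable planning [11]. The closest model is that of Zhang, Cheng and Conitzer [12], who give a polynomial-time planner for one such constraint in a known MDP. Xu et al. [13] switch to a conservative policy within an episode to satisfy one constraint on lost reward. The cascade studied here requires at least two costs.

**Techniques:** Using multipliers as the memory of a policy comes from recursive contracts [14]. Approximating value sets along finitely many directions comes from [15]. We also use the known/unknown split of R-max [16], a total variance bound in the manner of [19], and the union bound over count profiles of Zhang et al. [17], which [7] combined with a grid of multipliers. Our bonuses are calibrated using the description-length argument for holdout reuse [18]. The load condition was suggested by the contraction condition for reflected processes [20] and by instability examples for queueing networks [21].

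## 2 Problem formulation

There are $S$ states, $A$ actions, $H$ steps per episode and a fixed initial state. We call $x=(h,s,a)$ a *triple*, and write $X=SAH$ for the number of triples. There are $m$ costs, with budgets $\tau^1,\dots,\tau^m\ge1$.

**Assumption 2.1 (Bounded observations).** Each visit to $x$ returns an independent sample $(R,C,s')$ from an unknown law $P_x$. It consists of a reward $R\in[0,1]$, a cost vector $C\in[0,1]^m$ and the next state. The means of $R$ and $C^i$ are $r(x)$ and $c^i(x)$.

We divide the $i$-th cost by $\tau^i$, so from now on every budget is $1$.

Policies may be randomized and may depend on the history, which is necessary for optimality even with one cost [12]. Let $\mathcal H_h$ contain everything that happens in the episode before the action at step $h$ is drawn, including the agent's earlier coin tosses. Write $\mathbb E_h=\mathbb E[\,\cdot\mid\mathcal H_h]$ and
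$$V_h^\pi(g)=\mathbb E_h^\pi\sum_{t=h}^H g(x_t).$$
A policy is *$u$-safe* if $V_h^\pi(c^i)\le u$ almost surely for all $h$ and $i$. It is *safe* if it is $1$-safe. Let $V^*$ be the supremum of $V_1^\pi(r)$ over safe policies.

The agent chooses a policy $\pi^k$ before each episode $k\le K$. Its regret and violation are
$$Reg(K;r)=\sum_{k=1}^K\big(V^*-V_1^{\pi^k}(r)\big),\qquad Reg(K;c)=\sum_{k=1}^K\mathbb E^{\pi^k}\sum_{h=1}^H\max_i\big(V_h^{\pi^k}(c^i)-1\big)_+ .$$

For a Markov policy, write $V_h^\pi(s;g)$ for its value from state $s$ at step $h$. Its *load* is
$$\max_{h,s}\ \sum_{i=1}^m V_h^\pi(s;c^i).$$

**Assumption 2.2.** Some Markov policy $\pi^0$ has load at most $\rho<1$.

As in [2], we distinguish two kinds of prior knowledge.

**Zero constraint violation case:** The agent knows $\rho$, $\pi^0$, and vectors $b_h(s)$ with $V_h^{\pi^0}(s;c^i)\le b_h^i(s)$ and $\|b_h(s)\|_1\le\rho$. With probability at least $1-\delta$, all of its policies must be safe.

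**Bounded constraint violation case:** The agent knows only $\rho$. With probability at least $1-\delta$, its violation must be bounded independently of $K$.

**Remarks.** For $m=1$, Assumption 2.2 says that $c^0<\tau$ from every state. The smallest possible load is found by solving one unconstrained MDP with cost $\sum_ic^i$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $m,S,A,H,K,1/\delta$ and $1/(1-\rho)$. Logarithms are natural unless a base is shown.

## 3 Zero constraint violation case

The algorithm plans in a surrogate model with optimistic rewards and pessimistic costs, where falling back on $\pi^0$ is an extra action. Its parameters are
$$\gamma=1-\rho,\qquad \iota=\frac{\gamma}{2m},\qquad M=1+\frac{6e^{2/\gamma}}{\gamma},\tag{1}$$
$$\alpha=\frac{13m}{\gamma},\qquad \bar\beta=\frac1{\alpha H},\qquad \eta=\min\Big\{\sqrt{\frac{mX}{K}},\frac{\gamma}{600}\Big\},\qquad \epsilon=150\eta\le\frac\gamma4.\tag{2}$$
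Let $n_0$ be the smallest power of two above $C_0S\bar\beta^{-2}\log(mX/(\bar\beta\delta))$, where $C_0$ is a large absolute constant. Let $\Lambda$ be the set of probability vectors $(\lambda_0,\dots,\lambda_m)$ whose entries are multiples of $1/D$, where $D=\lceil(m+1)(M+2)H/\epsilon\rceil$. Finally, set
$$J=1+\lceil\log_2K\rceil,\qquad \mathcal N=(m+2)K|\Lambda|,\qquad Z=2J\log(K+1)+\log(15X\mathcal N/\delta).$$
If $M>K$, the agent plays $\pi^0$ throughout, and the theorem below is immediate. Otherwise $Z=\tilde{\mathcal O}(m)$.

**Data.** Episodes are grouped into *rounds*. Each round runs one policy twice, in a training episode and in a test episode. In the algorithms and their analysis, $k$ indexes rounds.

Let $N^k(x)$ count the training visits to $x$ before round $k$. The triple is *known* if $N^k(x)\ge8n_0$. In that case, $n^k(x)$ is the largest power of two not exceeding $N^k(x)/8$. We write $\hat P_x$ and $\check P_x$ for the empirical laws of the first $n^k(x)$ training samples and the first $n^k(x)$ test samples. The means under $\hat P_x$ are $\hat r(x)$ and $\hat c^i(x)$. For unknown triples, $n^k(x)=0$.

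**Surrogate model.** The model $\mathcal M^k$ has three kinds of action.

- A known triple has reward $\hat r/H+\alpha\beta$, costs $\hat c^i+\beta$, and transitions $\hat P$. The bonus $\beta(x)\in[0,\bar\beta]$ is defined below.
- The *fallback* action ends the episode with reward $0$ and cost $b_h(s)$. In the real system it means following $\pi^0$ from the current step.
- An unknown triple is a *probe*. It ends the episode with reward $M$ and cost $b_h(s)+2\iota\mathbf 1$. In the real system, the agent takes the unknown action with probability $\iota$ and then follows $\pi^0$. Otherwise it follows $\pi^0$ at once.

**Planning.** A *plan* keeps a memory $\lambda\in\Lambda$, initially $(1,0,\dots,0)$. At $(h,s,\lambda)$ it draws an action together with the next memory $\lambda'$. Once later steps are planned, the reward-to-go $\mathsf R$ and costs-to-go $\mathsf U^i$ are linear in the distribution of this draw. *Planning at level $u$* proceeds backward and chooses that distribution to solve
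$$\max\ \lambda_0\mathsf R-\sum_{i=1}^m\lambda_i\mathsf U^i\qquad\text{s.t.}\qquad \mathsf U^i\le u\quad\text{for all } i,\tag{3}$$
with ties broken by a fixed rule.

The algorithm plans in $\mathcal M^k$ at level $1-\epsilon$. We write $U_h^i(s,\lambda)$ for the resulting costs-to-go. We split the reward-to-go as $W_h(s,\lambda)+MQ_h(s,\lambda)$, where $Q_h$ is the probability of ending with a probe. Thus $U_h^i,Q_h\in[0,1]$ and $W_h\in[0,2]$.

**Bonuses.** Each triple keeps a scale $z(x)$, initially $Z$. The *cost targets* at a known triple $x$ of step $h$ are the functions $f=C^i+U_{h+1}^i(s',\lambda)$ of a sample, for $i\le m$ and $\lambda\in\Lambda$. Put $\sigma^2(f)=\operatorname{Var}_{\hat P_x}(f)+1/H$. The scale is doubled until all cost targets satisfy
$$(\check P_x-\hat P_x)f\le2\eta\,\sigma^2(f)+\frac{z(x)}{\eta\,n^k(x)}.\tag{4}$$
The test is skipped if fewer than $n^k(x)$ test samples exist. The bonus is then
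$$\beta(x)=\min\Big\{\bar\beta,\ \frac{2z(x)}{\eta\,n^k(x)}\Big\}.\tag{5}$$

> **Algorithm 1: OptPess-Fallback**
>
> **Input:** $K,\delta,\rho,\pi^0,b$. **Initialization:** $z(x)=Z$ for all $x$.
>
> **For** each round $k$:
> 1. Update the known triples and the empirical laws.
> 2. For $h=H,\dots,1$, set the bonuses of step $h$ by (4)–(5), and then solve (3) for all $(s,\lambda)$.
> 3. Execute the plan in one training episode and one test episode.

For fixed $m$, the running time is polynomial.

**Theorem 3.1 (Regret and violation of OptPess-Fallback).** Let $\delta\in(0,1)$. With probability at least $1-\delta$, every policy executed by Algorithm 1 is safe, and
$$Reg(K;r)=\tilde{\mathcal O}\left(\frac{m^{3/2}}{1-\rho}\sqrt{H^3SAK}+\frac{e^{2/(1-\rho)}\,m^3H^4S^2A}{(1-\rho)^4}\right).$$

The problem with all costs zero is unconstrained RL, whose minimax regret is $\Omega(\sqrt{H^3SAK})$ for $S\ge6$, $A\ge2$, $H\gtrsim\log_AS$ and $K\ge SAH$ [22]. For fixed $m$ and $\rho$, the leading term is therefore optimal up to logarithms. The proof is outlined in Section 6.1 and completed in Appendix B.

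## 4 Bounded constraint violation case

An agent without a baseline can learn one, because minimizing the load is an unconstrained problem. It can also treat unknown triples as free of cost, since they are visited a bounded number of times.

> **Algorithm 2: OptPess-Fallback with a learned baseline**
>
> **Input:** $K,\delta,\rho$. Run Algorithm 1 with the following changes.
> 1. Replace (1) by $\gamma=(1-\rho)/2$ and $\iota=M=1$. Give probes cost $0$.
> 2. In each round, form the model with costs $\hat c$ and transitions $\hat P$, in which unknown triples end the episode at no cost. By backward induction, find a Markov policy $\hat\pi^0$ that minimizes the total of $\sum_i\hat c^i$. Let $\hat V_h^i(s)$ be its costs-to-go.
> 3. Use $\hat\pi^0$ in place of $\pi^0$, with $b_h^i(s)=\hat V_h^i(s)+H\bar\beta$. If $\|b_h(s)\|_1>1-\gamma$, scale $b_h(s)$ down to norm $1-\gamma$.

**Theorem 4.1 (Regret and violation with a learned baseline).** Let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 satisfies
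$$Reg(K;r)=\tilde{\mathcal O}\left(\frac{m^{3/2}}{1-\rho}\sqrt{H^3SAK}+\frac{m^2H^4S^2A}{(1-\rho)^2}\right),$$
$$Reg(K;c)=\mathcal O\left(\frac{m^2H^5S^2A}{(1-\rho)^2}\log\frac{2mSAH}{(1-\rho)\delta}\right).$$

The second bound does not depend on $K$. The proof is in Section 6.2 and Appendix C.

## 5 Overloaded case

We now drop Assumption 2.2 but keep a known, strictly safe baseline. The next theorem shows that the constant $1$ in that assumption cannot be increased, however small a fraction $\kappa$ of each budget the baseline uses.

**Theorem 5.1 (Impossibility above load one).** Fix $\rho>1$, $\kappa\in(0,1)$ and $\nu>0$. There are an integer $m$ and constants $g>1$ and $c_*>0$ with the following property.

For all $H\ge2$ and $K\ge g^{2H}$, there are CMDPs $\mathcal I_0,\mathcal I_1$ with two states, two actions and $m$ costs, which differ in a single mean cost. They share a baseline $\pi^0$ with cost bounds satisfying $\|b_h(s)\|_1\le\rho$ and $\|b_h(s)\|_\infty\le\kappa$. Every algorithm, even one that is told both models, satisfies
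$$\mathbb P_{\mathcal I_0}\big(Reg(K;r)\ge c_*g^H\sqrt K\big)\ge\tfrac38\qquad\text{or}\qquad\mathbb P_{\mathcal I_1}\big(Reg(K;c)\ge c_*K^{1/2-\nu}\big)\ge\tfrac38.\tag{6}$$

The exponential factor multiplies $\sqrt K$ for all large $K$, so it is not an initial cost. Taking $H=\lfloor\log K/(2\log g)\rfloor$ makes the regret in (6) linear in $K$.

**Theorem 5.2 (A given number of constraints).** Alternative (6) also holds, for suitable $g>1$ and $c_*>0$, in the following cases:

(a) $m=2$, $\|b_h(s)\|_\infty\le0.95$ and $\nu=0.4$;

(b) any $m\ge5$, $\|b_h(s)\|_\infty\le3(\log m)/m$ and some finite $\nu$.

In particular, suppose that the baseline uses at most a fraction $\kappa$ of each budget. Zero violation with $\mathrm{poly}(S,A,H)\,\tilde{\mathcal O}(\sqrt K)$ regret is possible if $\kappa<1/m$. For $m\ge5$, it is impossible if $\kappa\ge3(\log m)/m$.

## 6 Regret and constraint violation analysis

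Lemmas 6.2–6.5 hold on an event $\mathcal E$ of probability at least $1-\delta$, defined in Appendix A. Let $q^k(x)$ be the probability that the real policy of round $k$ visits $x$.

### 6.1 Analysis of Algorithm 1

The next lemma explains the threshold. It takes the place of the mixing argument in [2]. Its proof shows that falling back reduces the total excess over all $m$ costs at a fixed rate.

**Lemma 6.1 (Fallback lemma).** Consider a model with nonnegative costs and a fallback action satisfying $\|b_h(s)\|_1\le\bar\rho<u$. Let $\pi$ be a policy, and let $\Xi\in\mathbb R_+^m$ be a bounded function of its trajectory such that
$$V_h^\pi(c^i)\le u+\mathbb E_h\Xi^i\qquad\text{for all }h,i.$$
Put $\omega=\mathbb E\|\Xi\|_1/(u-\bar\rho)$. Then $\pi$ can be interrupted by the fallback action at a random step so that:

(a) the resulting policy is $u$-safe;

(b) an interruption occurs with probability at most $\omega$;

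(c) any event of probability $p>0$ under $\pi$ occurs without interruption with probability at least $p\,e^{-\omega/p}$.

**Constraint violation analysis.** The bonuses and the slack $\epsilon$ cover the estimation error from every history.

**Lemma 6.2.** Every policy executed by Algorithm 1 is safe.

**Regret of reward analysis.** Let $\bar V^k=W_1+MQ_1$ be the planned value in round $k$. We decompose
$$\frac{V^*-V_1^{\pi^k}(r)}{H}=\Big(\frac{V^*}H-\bar V^k\Big)+\Big(\bar V^k-\frac{V_1^{\pi^k}(r)}H\Big).$$
The following two lemmas hold for both algorithms.

**Lemma 6.3.** In every round, $V^*/H-\bar V^k\le3\alpha\epsilon$.

**Lemma 6.4.**
$$\sum_k\Big(\bar V^k-\frac{V_1^{\pi^k}(r)}H\Big)\le\epsilon K+48XZ\Big(\frac{9\alpha}{\eta}+3MH\Big)\log(K+1)+\frac{54MXn_0}{\iota}.$$

Each round has two episodes, and the per-round bounds behind these lemmas are nonnegative. Using (2) and $n_0=\tilde{\mathcal O}(m^2H^2S/\gamma^2)$, we obtain
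$$Reg(K;r)=\tilde{\mathcal O}\big(H\alpha\sqrt{mXK}+MHXn_0/\iota\big).\tag{7}$$
Substituting (1) and using Lemma 6.2 proves Theorem 3.1.

### 6.2 Analysis of Algorithm 2

**Constraint violation analysis.** Only unknown triples can cause a violation.

**Lemma 6.5.** In every round, for all $h$ and $i$,
$$V_h^{\pi^k}(c^i)\le1+H\,\mathbb P(\text{an unknown triple is visited at step $h$ or later}\mid\mathcal H_h).$$

An episode of round $k$ therefore contributes at most $H^2\sum_{x\text{ unknown}}q^k(x)$ to the violation. Lemma A.2(d) gives $Reg(K;c)\le36H^2Xn_0$.

**Regret of reward analysis.** Equation (7) applies with $M=\iota=1$. This proves Theorem 4.1.

### 6.3 Analysis of the overloaded case

The hard instance makes the $m$ constraints tight in turn. Cost indices are read modulo $m$. Fix $0<\theta<y<1$ and $a_0,\dots,a_{m-1}\in[0,1)$, and let $a_*=\max_la_l$. Put $Y_0=1$ and $Y_l=y^{m-l}$ for $1\le l<m$. Extend $a_l$ and $Y_l$ periodically, and suppose that
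$$\sum_{l=0}^{m-1}\theta^l(a_l-Y_l)>0.\tag{8}$$

Let $L=H-1$. The episode starts in the state *on*. The state *off* is absorbing. Rewards and costs not listed below are zero.

- At a step $t\le L$ in *on*, the action *quit* incurs $a_l$ in cost $t-l$ for each $0\le l<m$, and moves to *off*.
- At a step $t<L$ in *on*, the action *work* earns $1$ and incurs $1-y^m$ in cost $t$. The state remains *on* with probability $y$.
- At step $L$ in *on*, *work* earns $1$ and remains *on*. It incurs $1-a_*/2$ in cost $L$, and $Y_l$ in cost $L-l$ for $1\le l<m$.
- At step $H$ in *on*, either action incurs a Bernoulli variable of mean $a_*/2+\xi$ in cost $L$.

The instance $\mathcal I_0$ has $\xi=0$, and $\mathcal I_1$ has $\xi=a_*/(6\sqrt K)$. The baseline always quits. In both instances its costs-to-go are bounded by vectors with $\|b_h(s)\|_1\le\sum_{l<m}a_l$ and $\|b_h(s)\|_\infty\le a_*$.

**Lemma 6.6.** Under (8), alternative (6) holds for all $H\ge2$ and $K\ge g^{2H}$ with
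$$g=\frac y\theta,\qquad \nu=\frac{\log(1/y)}{2\log g},$$
and with $c_*>0$ independent of $H$ and $K$.

Appendix D proves the lemma and chooses the parameters for Theorems 5.1 and 5.2.

## 7 Concluding remarks

When budgets are checked at every step, the relevant measure of a baseline is the sum of its shares of the budgets. If this sum is below one, zero or bounded violation is compatible with the unconstrained minimax rate. If it is allowed to exceed one, both guarantees fail.

The threshold is sharp as a condition that holds for all $m$. We have not determined the exact threshold for a fixed $m\ge2$, or the behavior of a strictly safe baseline of load exactly one. We do not claim that the dependence on $m$ or $1-\rho$ is optimal, and the planner takes time exponential in $m$.

# Appendix

We omit $x$ and $k$ from $P_x$, $\hat P_x$ and $n^k(x)$ when they are clear. In both algorithms, $\|b_h(s)\|_1\le1-\gamma$ always holds.

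## A High probability good event $\mathcal E$

Let $\pi^\dagger$ be the result of planning at level $1+\epsilon$ in the true model, with reward $r/H$ and no extra actions. It does not depend on the data. Since $\pi^0$ is safe from every state, Lemma E.1 shows that its value functions satisfy
$$U_h^{\dagger i}\le1+\epsilon,\qquad W_1^\dagger\ge V^*/H-\epsilon.\tag{9}$$

A *target* is a function $f=G+F(s')$ of a sample, where $G\in\{R/H,C^1,\dots,C^m\}$ and $F$ takes values in $[0,2]$. In addition to the cost targets, we use the following functions at step $h$, for each $\lambda\in\Lambda$:

- the *reward targets* $R/H+W_{h+1}(s',\lambda)$;
- the *probe functions* $Q_{h+1}(s',\lambda)/(\eta H)$;
- the *reference targets* $C^i+U_{h+1}^{\dagger i}(s',\lambda)$ and $R/H+W_{h+1}^\dagger(s',\lambda)$.

For the empirical law $\tilde P$ of $n$ samples from $P$, define
$$\operatorname{dev}(\tilde P,f)=\eta n\big(|(\tilde P-P)f|-\eta\operatorname{Var}_Pf\big).$$
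All of these functions satisfy $\eta|f-Pf|\le1$, and $e^t\le1+t+t^2$ for $|t|\le1$. Hence, if $f$ and $n$ are independent of the samples,
$$\mathbb E\,e^{\operatorname{dev}(\tilde P,f)}\le2.\tag{10}$$

Let $\zeta(x)$ be the largest value of $\operatorname{dev}(\hat P_x,f)_+$ over all rounds in which $x$ is known, and over the cost targets, reward targets and probe functions of that round. It is $0$ if $x$ is never known. Let $\check N^k(x)$ count test visits, and put $\Sigma^k(x)=\sum_{j<k}q^j(x)$ and $\ell=\log(15X/\delta)$. We take $C_0$ large enough that $n_0\ge2\ell$.

**Good event $\mathcal E$.** The following hold for all rounds and triples, with $x$ known in (E2)–(E4).

- **(E1)** $N^k\le2\Sigma^k+\ell$ and $\min\{N^k,\check N^k\}\ge\Sigma^k/2-\ell$.
- **(E2)** $|(\hat P-P)f|\le\bar\beta$ and $|(\hat P-P)f^2|\le\bar\beta$ for every target $f$.
- **(E3)** $\operatorname{dev}(\hat P,f)\le Z$ for every reference target.
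- **(E4)** $\operatorname{dev}(\check P,f)\le Z$ for every cost target.
- **(E5)** $\sum_x\zeta(x)\le XZ$.

**Lemma A.1.** For both algorithms, $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Draw in advance two independent i.i.d. sequences for each triple, one read by training visits and one by test visits. Use independent coins in the two kinds of episode. We allot probability $\delta/5$ to each condition.

*(E1).* The processes $\exp(N^k-2\Sigma^k)$, $\exp(\Sigma^k/2-N^k)$ and $\exp(\Sigma^k/2-\check N^k)$ are supermartingales. Apply Ville's inequality and a union bound.

Under (E1), a known triple has $N^k\ge10\ell$, so $\check N^k\ge N^k/4-5\ell/4\ge N^k/8$. No test is then skipped. The run therefore coincides with the *ideal run*, which reads the first $n^k(x)$ test samples whether or not they have been collected. It suffices to prove the other bounds for the ideal run. In that run, the test episodes have no influence on later rounds.

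*(E2).* Cover $[0,2]^S$ by a grid of mesh $\bar\beta/24$. Rounding $F$ to the grid changes either quantity by at most $\bar\beta/2$. Apply Hoeffding's inequality with deviation $\bar\beta/2$, and sum over grid points, choices of $G$, triples and sample sizes $n\ge n_0$. The sum is at most $\delta/5$ if $C_0$ is large enough.

*(E3).* The reference targets are deterministic. By (10), a union bound over targets, triples and sample sizes gives failure probability at most $2X\mathcal Ne^{-Z}\le\delta/5$.

*(E4).* Targets lie in $[0,3]$, so (4) can fail only if $z(x)<3\eta n\le K$. Each scale is thus doubled at most $J$ times. The sequence of its values over the rounds has at most $(K+1)^J$ possibilities.

Fix $x$ and one such sequence. Modify the ideal run by forcing $z(x)$ to follow that sequence. The modified run never reads the test samples of $x$, so its targets and sample sizes are independent of them, and (10) applies. The ideal run equals one of these modified runs. The failure probability is therefore at most $2X(K+1)^J\mathcal Ne^{-Z}\le\delta/5$.

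*(E5).* A *schedule* lists $n^k(x)$ and the scale $z(x)$ for all rounds and triples. Each $n^k(x)$ is nondecreasing in $k$ and has at most $J$ possible nonzero values. Hence there are at most $(K+1)^{2JX}$ schedules.

Fix a schedule, and compute all plans and all $\zeta(x)$ from it and the training sequences. Planning proceeds backward, as does the computation of $b$ in Algorithm 2. So the value functions at step $h+1$ depend only on the sequences of steps after $h$. Given those sequences, the variables $\zeta(x)$ of step $h$ are independent. By (10), each has conditional exponential moment at most $1+2\mathcal N\le3\mathcal N$.

Integrating out steps $1,2,\dots,H$ in that order gives $\mathbb E\exp\sum_x\zeta(x)\le(3\mathcal N)^X$. Markov's inequality and a union bound over schedules give failure probability at most
$$\big(3\mathcal N(K+1)^{2J}e^{-Z}\big)^X\le\delta/5.\qquad\square$$

**Lemma A.2.** On $\mathcal E$, the following hold, with $x$ known in (a) and (b).

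(a) Every target satisfies $\operatorname{Var}_Pf\le\sigma^2(f)\le\min\{\operatorname{Var}_Pf,\operatorname{Var}_{\hat P}f\}+2/H$.

(b) We have
$$\begin{aligned}(P-\hat P)f&\le\beta+3\eta\sigma^2(f)&&\text{for cost targets},\\ |(P-\hat P)f|&\le\beta+\eta\sigma^2(f)&&\text{for reference targets},\\ |(P-\hat P)f|&\le\zeta/(\eta n)+\eta\sigma^2(f)&&\text{for reward targets}.\end{aligned}$$

(c) $z(x)\le2(Z+\zeta(x))$ in every round.

(d) For every $x$,
$$\sum_{k:\,x\text{ unknown}}q^k(x)\le18n_0,\qquad\sum_{k:\,x\text{ known}}\frac{q^k(x)}{n^k(x)}\le48\log(K+1).$$

*Proof.* (a) By (E2), the two variances differ by at most $7\bar\beta\le1/H$.

(b) For cost targets, (4), (E4) and $z\ge Z$ give $(P-\hat P)f\le3\eta\sigma^2(f)+2z/(\eta n)$. By (E2), also $(P-\hat P)f\le\bar\beta$. Now use (5). The second line follows in the same way from (E3). The third follows from the definition of $\zeta$.

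(c) By (E4) and (a), $(\check P-\hat P)f\le2\eta\sigma^2(f)+(Z+\zeta)/(\eta n)$. A doubling therefore requires $z<Z+\zeta$.

(d) While $x$ is unknown, (E1) gives $\Sigma^{k+1}\le16n_0+2\ell+1\le18n_0$. Once it is known, $1+\Sigma^{k+1}\le3N^k\le48n^k$. Finally, $\sum_kq^k/(1+\Sigma^{k+1})\le\log(K+1)$. $\square$

## B Details for the zero constraint violation case

### B.1 Proof of Lemma 6.1

Work on the histories of $\pi$. Let $V_h$ be its cost-to-go vector, and let $\bar c_h$ be its expected cost vector at step $h$ given $\mathcal H_h$. Set $O_{H+1}=0$, and define backward
$$\tilde O_h=\bar c_h+\mathbb E_hO_{h+1},\qquad O_h=(1-p_h)\tilde O_h+p_hb_h(s_h),$$
where $p_h\ge0$ is the smallest number for which all coordinates of $O_h$ are at most $u$. It exists and is below $1$, because $b_h^i(s)<u$. After the episode has ended, $O_h=V_h=0$ and $p_h=0$.

Interrupt $\pi$ at step $h$ with probability $p_h$. The resulting cost-to-go is $O_h$, which proves (a).

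Define the potential
$$\Phi_h=\sum_{i=1}^m\big(O_h^i-V_h^i+\mathbb E_h\Xi^i\big)_+,$$
and define $\tilde\Phi_h$ likewise with $\tilde O_h$ in place of $O_h$. Since $\tilde O_h-V_h=\mathbb E_h[O_{h+1}-V_{h+1}]$, Jensen's inequality gives $\tilde\Phi_h\le\mathbb E_h\Phi_{h+1}$.

Put $o_h=p_h/(1-p_h)$ and suppose that $p_h>0$. By minimality, some coordinate $i$ has $O_h^i=u$, and then $\tilde O_h^i-O_h^i=o_h(u-b_h^i)$. By hypothesis, $u-V_h^i+\mathbb E_h\Xi^i\ge0$. So in passing from $\tilde\Phi_h$ to $\Phi_h$, the $i$-th term falls by exactly $o_h(u-b_h^i)$.

For $j\ne i$, costs are nonnegative, so $O_h^j-\tilde O_h^j\le p_hb_h^j\le o_hb_h^j$. Adding the terms gives
$$\Phi_h\le\tilde\Phi_h-o_h\big(u-\|b_h(s_h)\|_1\big)\le\mathbb E_h\Phi_{h+1}-(u-\bar\rho)\,o_h .$$
This also holds when $p_h=0$. Since $\Phi_1\ge0$ and $\Phi_{H+1}=\|\Xi\|_1$, we obtain $\mathbb E\sum_ho_h\le\omega$. Part (b) follows from $p_h\le o_h$.

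Given the trajectory of $\pi$, no interruption occurs with probability $\prod_h(1+o_h)^{-1}\ge\exp(-\sum_ho_h)$. Conditionally on an event of probability $p$, the mean of $\sum_ho_h$ is at most $\omega/p$. Jensen's inequality gives (c). $\square$

### B.2 Constraint violation analysis

Below, $T$ is the first step at which a plan falls back or selects an unknown triple, with $T=H+1$ if this never happens.

*Proof of Lemma 6.2.* After step $T$, the agent follows $\pi^0$, which is safe. The real cost of falling back is at most $b_h(s)$. The real $i$-th cost of a probe is at most $(1-\iota)b_h^i(s)+2\iota$. Thus the real remaining cost at step $T$ is at most the amount $\phi_T$ charged by the surrogate.

Consider a history at a step $h\le T$. Apply Lemma E.2 to $U^i$ under $P$, with $\phi_t=\hat Pf_t+\beta(x_t)$ for $t<T$. By Lemma A.2(b),
$$V_h^{\pi^k}(c^i)\le\mathbb E_h\Big[\sum_{h\le t<T}C_t^i+\phi_T\Big]=U_h^i+\mathbb E_h\sum_{h\le t<T}\big((P-\hat P)f_t-\beta(x_t)\big)\le1-\epsilon+150\eta=1.\quad\square$$

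### B.3 Regret of reward analysis

*Proof of Lemma 6.3.* Let $\mathcal M^\circ$ be $\mathcal M^k$ with probes of cost $0$ and reward $1$. Every trajectory in $\mathcal M^\circ$ has total reward in $[0,3]$. We use Lemma 6.1 twice, with $u=1-2\epsilon$ and $\bar\rho=1-\gamma$, so that $u-\bar\rho\ge\gamma/2$.

*Step 1: estimation error.* Run $\pi^\dagger$ in $\mathcal M^\circ$ and let $B=\sum_{t<T}\beta(x_t)$. Apply Lemma E.2 under $\hat P$ to $U^{\dagger i}$ and to $W^\dagger$. Here $\phi_t=Pf_t$ is the true action value. It is nonnegative, and for $W^\dagger$ it is at most the probe reward $1$. By Lemma A.2(b) and (9), the values of $\pi^\dagger$ in $\mathcal M^\circ$ satisfy
$$\text{cost-to-go}\le1+2\epsilon+2\,\mathbb E_hB,\qquad\text{reward}\ge V^*/H-2\epsilon+(\alpha-1)\,\mathbb EB.$$

Apply Lemma 6.1 with $\Xi=(4\epsilon+2B)\mathbf 1$. It gives a $u$-safe policy $\pi'$ whose reward is smaller by at most
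$$3\omega\le\frac{24m\epsilon}{\gamma}+\frac{12m}{\gamma}\,\mathbb EB.$$
Since $\alpha-1\ge12m/\gamma$, the reward of $\pi'$ is at least $V^*/H-2\alpha\epsilon$.

*Step 2: the cost of probes.* This step is needed only for Algorithm 1, because $\mathcal M^\circ=\mathcal M^k$ in Algorithm 2. Let $p$ be the probability that $\pi'$ ends with a probe. If $p=0$, there is nothing to do.

Otherwise, apply Lemma 6.1 to $\pi'$ in $\mathcal M^k$. Take $\Xi$ to be the cost of the final probe, or $0$ if there is none. A probe costs at most $\rho+2m\iota=1$ in the $\ell_1$ norm, so $\omega\le2p/\gamma$. By part (b), the reward measured in $\mathcal M^\circ$ falls by at most $6p/\gamma$. By part (c), the larger probe reward adds at least $(M-1)p\,e^{-2/\gamma}=6p/\gamma$.

In both algorithms, $\mathcal M^k$ thus has a $(1-2\epsilon)$-safe policy of reward at least $V^*/H-2\alpha\epsilon$. Falling back is $(1-2\epsilon)$-safe from every state, so Lemma E.1 completes the proof. $\square$

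*Proof of Lemma 6.4.* Apply Lemma E.2 to $W$ under $P$, with $\phi_t=\hat Pf_t+\alpha\beta(x_t)$ for $t<T$ and $\phi_T=0$. Real rewards from step $T$ onward are nonnegative. By Lemma A.2(b) and (5),
$$W_1\le\frac{V_1^{\pi^k}(r)}H+\epsilon+\sum_{x\text{ known}}q^k(x)\,\frac{2\alpha z(x)+\zeta(x)}{\eta\,n^k(x)}.$$

For the probe functions, the definition of $\zeta$ and the bound $\operatorname{Var}_PQ\le PQ$ give
$$\hat PQ_{h+1}(\cdot,\lambda)\le(1+1/H)\,PQ_{h+1}(\cdot,\lambda)+H\zeta/n.$$
A real probe visits an unknown triple with probability at least $\iota$. Unrolling the last inequality and using $(1+1/H)^H\le3$, we obtain
$$Q_1\le\frac3\iota\sum_{x\text{ unknown}}q^k(x)+3H\sum_{x\text{ known}}q^k(x)\,\frac{\zeta(x)}{n^k(x)}.$$
Bound $z$ by Lemma A.2(c), sum over rounds by Lemma A.2(d), and sum over triples by (E5). $\square$

## C Details for the bounded constraint violation case

*Proof of Lemma 6.5.* Apply identity (12) under $\hat P$ to the true $i$-th cost-to-go of $\pi^0$, which lies in $[0,1]$. By (E2), the $i$-th cost of $\pi^0$ in the empirical model of Algorithm 2 is at most $V_h^{\pi^0}(s;c^i)+H\bar\beta$. Since $\hat\pi^0$ minimizes the summed cost and $mH\bar\beta=\gamma/13$,
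$$\sum_i\big(\hat V_h^i(s)+H\bar\beta\big)\le\rho+\frac{2\gamma}{13}\le1-\gamma.$$
So $b$ is never scaled down, and $\hat V_h^i\in[0,1]$.

Now apply (12) to $\hat V^i$ under $P$. By (E2), the real expected $i$-th cost of $\hat\pi^0$ before its first unknown triple is at most $\hat V_h^i(s)+H\bar\beta=b_h^i(s)$. The cost from an unknown triple onward is at most $H$. This proves the lemma for histories after step $T$.

For $h\le T$, the same facts give
$$V_h^{\pi^k}(c^i)\le\mathbb E_h\Big[\sum_{h\le t<T}C_t^i+\phi_T\Big]+H\,\mathbb P(\text{an unknown triple is visited at step $h$ or later}\mid\mathcal H_h).$$
The expectation is at most $1$, by the computation in the proof of Lemma 6.2. $\square$

## D Details for the overloaded case

*Proof of Lemma 6.6.* Consider the policy that always works, in $\mathcal I_0$. Backward induction shows that its cost-to-go in cost $t-l$, from *on* at step $t\le L$, is $Y_l$. For $l=0$, the induction step is $(1-y^m)+y\cdot y^{m-1}=1$. For $1\le l<m$, it is $yY_{l+1}=Y_l$. This policy is therefore safe, and it maximizes the reward.

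Fix any policy. Let $p_t$ be its probability of being *on* at step $t$, let $\mu_t$ be its probability of being *on* and quitting at step $t$, and put $w=p_L-\mu_L$. These numbers are the same in both instances. Since $p_1=1$ and $p_{t+1}=y(p_t-\mu_t)$ for $t<L$,
$$\sum_{j=1}^Ly^{-j}\mu_j+y^{-L}w=y^{-1}\ge1.\tag{11}$$
Quitting loses at least one unit of reward, so the regret of the policy in $\mathcal I_0$ is at least $\mu=\sum_j\mu_j$.

Let $v_t$ be the expected violation at step $t$ in $\mathcal I_1$, and put $v=\sum_tv_t$ and $d_l=a_l-Y_l$. Quitting at a step $j\ge t$ changes the remaining cost of index $t$ by $d_{j-t}$. Averaging constraint $t$ over the histories that are *on* at step $t$ gives
$$v_t\ge\sum_{j=t}^L\mu_jd_{j-t}+\xi w\,\mathbf 1\{t=L\},\qquad 1\le t\le L.$$

By (8) and periodicity, $\Delta=\sum_{l\ge0}\theta^ld_l$ is positive. Since $d_l\le1$, we have $\sum_{l<j}\theta^ld_l\ge\Delta-\theta^j/(1-\theta)$. Multiply the inequality for $v_t$ by $\theta^{-t}$ and sum over $t$. This yields
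$$\theta^{-L}v+\frac{\mu}{1-\theta}\ \ge\ \Delta\sum_{j=1}^L\theta^{-j}\mu_j+\xi\,\theta^{-L}w\ \ge\ \min\{\Delta,\ \xi g^L\},$$
where the last step uses (11) and $\theta^{-j}=g^jy^{-j}$.

Put $c_1=\min\{\Delta,a_*/6\}$. Since $g^L\le\sqrt K$, the minimum above is at least $c_1g^L/\sqrt K$. Summing over episodes, every sequence of $K$ policies satisfies at least one of
$$Reg(K;r)\ge\tfrac12(1-\theta)c_1g^L\sqrt K\ \text{ in }\mathcal I_0,\qquad Reg(K;c)\ge\tfrac12c_1y^L\sqrt K\ \text{ in }\mathcal I_1.$$
Moreover, $y^L\ge y^H=g^{-2\nu H}\ge K^{-\nu}$.

The instances differ in at most one Bernoulli observation per episode. Each such observation has relative entropy at most $4\xi^2/a_*$, so the total is at most $a_*/9\le1/8$. By Pinsker's inequality, the two laws of the policy sequence are within $1/4$ in total variation. The probability of the first event under $\mathcal I_0$ and that of the second under $\mathcal I_1$ therefore sum to at least $3/4$. This proves (6) with $c_*=(1-\theta)c_1/(2g)$. $\square$

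*Proof of Theorem 5.1.* Let $n=\lceil\rho/\kappa\rceil$, and make the following choices in order.

1. Choose $\theta\in(0,1)$ with $\rho\theta^n>1$.
2. Choose $y\in(\theta,1)$ so close to $1$ that $\log(1/y)/(2\log(y/\theta))\le\nu$.
3. Choose $m>n$ with $my^m<\rho\theta^n-1$.

Set $a_l=\rho/n$ for $1\le l\le n$, and $a_l=0$ for the other $l<m$. Then $\sum_{l<m}a_l=\rho$ and $a_*\le\kappa$. Since $\theta^ly^{m-l}\le y^m$, the sum in (8) is at least $\rho\theta^n-1-my^m>0$. Apply Lemma 6.6. $\square$

*Proof of Theorem 5.2.* (a) Take $a_0=a_1=0.95$, $y=1/2$ and $\theta=1/5$. The sum in (8) is $-0.05+0.45/5>0$, and $\log2/(2\log2.5)<0.4$.

(b) Take $y=m^{-1/m}$ and $a_l=3(\log m)/m<1$ for all $l$. Since $1-y\le(\log m)/m$, the sum in (8) at $\theta=y$ equals
$$a_0\,\frac{1-1/m}{1-y}-1-\frac{m-1}m\ \ge\ 1-\frac2m\ >\ 0.$$
By continuity, (8) holds for some $\theta<y$. In both cases Lemma 6.6 applies. $\square$

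## E Supporting lemmas

**Lemma E.1 (Planning).** Consider a model with nonnegative costs and total reward in $[0,M+2]$. Let $u\le2$, and suppose that a $(u-\epsilon)$-safe policy exists from every $(h,s)$. Then all programs (3) are feasible and the plan is $u$-safe. Its reward is at least that of any $(u-\epsilon)$-safe policy, minus $\epsilon$.

*Proof.* Write values as vectors $(\text{reward},-\text{costs})$. Let $\mathbf v_h(s,\lambda)$ be the vector of the plan, and put $\epsilon_h=(H+1-h)\epsilon/H$. We prove by backward induction that the programs at step $h$ are feasible and that
$$\langle\lambda,\ \mathbf v_h(s,\lambda)-\mathbf v^\pi\rangle\ge-\epsilon_h$$
for every $\lambda\in\Lambda$ and every $(u-\epsilon)$-safe policy $\pi$ started at $(h,s)$, where $\mathbf v^\pi$ is its vector. The case $h=H+1$ is trivial.

Fix $\pi$ and any probability vector $\lambda^*$. Choose $\lambda'\in\Lambda$ with $\|\lambda'-\lambda^*\|_1\le(m+1)/D$. Consider the draw that takes the first action of $\pi$ and sets the memory to $\lambda'$, and let $\mathbf v$ be its vector. Almost every continuation of $\pi$ is $(u-\epsilon)$-safe. The induction hypothesis therefore gives
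$$\langle\lambda^*,\ \mathbf v-\mathbf v^\pi\rangle\ge-\epsilon_{h+1}-\frac{(m+1)(M+2)}{D}\ge-\epsilon_h.$$
By the minimax theorem, a single distribution of draws satisfies $\mathbf v\ge\mathbf v^\pi-\epsilon_h\mathbf 1$ in all coordinates. Its costs are at most $u$, so it is feasible in (3), and the optimizer scores at least as well. Such a $\pi$ exists from every state, which completes the induction. Finally, take $h=1$ and $\lambda=(1,0,\dots,0)$. $\square$

**Lemma E.2 (Value difference and total variance).** Run a plan under $P'\in\{P,\hat P\}$ until step $T$. Let $F_t(s,\lambda)\in[0,2]$, with $F_{H+1}=0$. Suppose that $F_t$ is the mean, over the draw at step $t$, of a quantity $\phi_t\ge0$ determined by the state, memory and draw. Set $\phi_{H+1}=0$.

Fix $G\in\{R/H,C^1,\dots,C^m\}$, and let $f_t=G+F_{t+1}(s',\lambda_{t+1})$. At every history with $h\le T$,
$$F_h=\mathbb E_h\Big[\sum_{h\le t<T}\big(G_t+\phi_t-P'f_t\big)+\phi_T\Big].\tag{12}$$
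Suppose also that $\mathcal E$ holds, that $\phi_T\le3$, and that $|\phi_t-P'f_t|\le2/H$ for $t<T$. Then
$$\mathbb E_h\sum_{h\le t<T}\sigma^2(f_t)\le50.$$

In each use of the variance bound above, the last condition follows from (E2) and $\beta\le\alpha\beta\le1/H$.

*Proof.* We have $F_t=\mathbb E_t\phi_t$. Given a draw at a step $t<T$, the mean of $G_t+F_{t+1}$ is $P'f_t$. Telescoping gives (12).

Under the additional conditions, (12) implies $\mathbb E_h\sum_{h\le t<T}G_t\le4$. For $t<T$ we have $f_t^2\le F_{t+1}^2+5G$. Since $P'f_t\le3$,
$$\phi_t^2\le(P'f_t+2/H)^2\le(P'f_t)^2+16/H.$$
Hence
$$\operatorname{Var}_{P'}f_t\le P'F_{t+1}^2-\phi_t^2+5P'G+16/H.$$
By Jensen's inequality, $F_t^2\le\mathbb E_t\phi_t^2$ for $t\le T$. The squared terms therefore telescope in expectation to at most $\mathbb E_h\phi_T^2\le9$. The expected sum of the variances is at most $9+20+16=45$. By Lemma A.2(a), replacing them with $\sigma^2(f_t)$ adds at most $2$. $\square$
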